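# On the Least Price of Bandit Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The price of bandit information is the factor by which linear optimization in $\mathbb R^d$ becomes harder when the player sees only its own loss. It was conjectured to be at most $\sqrt d$, and Shamir showed that it can reach $d$. We prove lower bounds that hold for every domain, and use them to determine all the values the price can take, up to logarithmic factors. We show that bandit feedback always at least *squares* the dimension dependence of the full-information problem. The least possible price is $d^{1/4}$ for regret against an adaptive adversary, and $d^{1/8}$ for stochastic optimization. In the stochastic setting, every domain requires $\Omega(\sqrt d/\epsilon^2)$ rounds to reach error $\epsilon$, and the nuclear-norm ball attains this up to a logarithm.

## 1 Introduction

In bandit linear optimization, a player is given a compact domain $\mathcal W\subset\mathbb R^d$. In each of $T$ rounds it picks $w_t\in\mathcal W$, an adversary picks a loss vector $x_t$, and only the number $\langle x_t,w_t\rangle$ is revealed. Losses are normalized to be of order one on $\mathcal W$ (see Sec. 2). Against an arbitrary adversary, performance is measured by the *regret*

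$$\mathbb E\sum_{t=1}^T\langle x_t,w_t\rangle-\min_{w\in\mathcal W}\mathbb E\sum_{t=1}^T\langle x_t,w\rangle .$$

When the $x_t$ are i.i.d. with mean $\bar x$, the player may instead be asked for one final point $\hat w\in\mathcal W$, and judged by the *error*

$$\mathbb E\langle\bar x,\hat w\rangle-\min_{w\in\mathcal W}\langle\bar x,w\rangle .$$

For either goal, the *price of bandit information* is the minimax value divided by its counterpart when all of $x_t$ is revealed. Dani, Hayes and Kakade [8] conjectured that for regret it is at most $\sqrt d$. It has since been worked out for several families of domains, up to logarithmic factors:

- For the simplex, the hypercube and the Euclidean ball, it is $\sqrt d$ [6, 8, 9, 17].
- For a shifted ball or a cylinder, Shamir [17] showed that it is $d$, the largest value possible.
- For $\ell_p$ balls, it is $\sqrt d$ when $p\le2$ and $d^{1/2+1/p}$ when $p>2$ [7, 9].
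- For the spectrahedron, against adaptive adversaries, it is $d^{3/4}$ [5].

In all these examples the price is at least $\sqrt d$. This agrees with a counting heuristic discussed in [17]: one scalar carries a $1/d$ fraction of a vector, so $d$ times as many rounds should be needed. On the other hand, [17] also shows that when the loss vectors lie in a finite set, one exact scalar can reveal the whole vector, and the price disappears. Could a suitable domain make bandit feedback similarly cheap with no such restriction? To our knowledge, no lower bound on the price was known for general domains. General lower bounds do exist when external noise is added to the feedback (e.g. $\Omega(d/\epsilon^2)$ rounds [15]), but they do not apply here.

Our main contribution is to answer this question. Suppose the minimax value scales with the dimension as $d^\alpha$ under full information and as $d^\beta$ under bandit feedback. We determine exactly which pairs occur.

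| Goal | Domains | Possible pairs ($\alpha\ge0$) | Range of the price |
|---|---|---|---|
| Regret | all | $\max\{\frac12,2\alpha\}\le\beta\le1$ | $d^{1/4}$ to $d$ |
| Error | all | $\max\{\frac14,2\alpha\}\le\beta\le1$ | $d^{1/8}$ to $d$ |
| Error | origin in the interior | $\max\{\frac14,2\alpha\}\le\beta\le\alpha+\frac12$ | $d^{1/8}$ to $\sqrt d$ |

In particular, the price is polynomial in $d$ on every domain, convex or not.

A second contribution is to identify an easiest domain for stochastic optimization. On the nuclear-norm ball, $\tilde O(\sqrt d/\epsilon^2)$ scalar observations suffice, although the mean has $d$ unrestricted parameters. Altogether, the number of bandit rounds needed to replace one full-information round can be any power of $d$ from $d^{1/4}$ to $d^2$.

### 1.1 Techniques and Main Ideas

**Two ways to hide a mean.** Put the set of allowed losses in John's position, and let $\ell$ be the expected norm of a standard Gaussian vector. If $\ell$ is large, a Gaussian mean is hard to optimize, which gives error $\ell/\sqrt T$. If $\ell$ is small, the adversary can afford strong noise and hide a single contact point in it, which gives error $\sqrt d/(\ell\sqrt T)$. One of the two is at least $d^{1/4}/\sqrt T$. The second argument is familiar from adaptive sensing [3], and the dichotomy is in the spirit of [10].

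**Squaring.** Gaussian noise cannot give $\beta\ge2\alpha$. When the full-information problem is hard, the noise responsible is concentrated on a few directions in each round, and a Gaussian with the same covariance is too large to be allowed. But discrete noise can be decoded from exact feedback, as [17] showed. We therefore multiply the discrete noise by a scalar Gaussian. An observation then reveals little more than a sign and an order of magnitude, which costs only a logarithm. We express this through the trace of the Fisher information, as is done for communication constraints in [4].

**Regret.** Our adversary holds a Gaussian secret, and its mean loss vector is the secret minus the player's current estimate of it. The player's expected loss is then zero. This is how the insider trades in Kyle's model [14]. The difficulty is to show that some fixed point of an arbitrary, possibly asymmetric, domain has a substantially negative loss. We combine the monotonicity of gradients with a polynomial argument of the kind used in Pisier's $K$-convexity estimate [16]. The resulting lower bound is a Gaussian width, and the square root of that same width bounds the full-information regret.

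## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_p^r$ for the unit $\ell_p$ ball in $\mathbb R^r$, and $c,C$ for positive universal constants. The symbols $g,\xi,\xi'$ denote independent standard Gaussians of the appropriate dimensions. Tildes hide powers of $\log d$ in statements about error, and powers of $\log T$ in statements about regret.

A *domain* is a compact set $\mathcal W$ spanning $\mathbb R^d$, and lower bounds assume $d\ge2$. It is *centered* if the origin lies in its interior. On a centered domain the player can observe any linear functional of $x_t$, by playing a small multiple of it. Let

$$\|x\|_*=\max_{w\in\mathcal W}|\langle x,w\rangle|,\qquad h(x)=\max_{w\in\mathcal W}\langle -x,w\rangle .$$

The error of $w$ under mean $\theta$ is $\mathrm{err}(\theta,w)=h(\theta)+\langle\theta,w\rangle$. It lies in $[0,2\|\theta\|_*]$ and is 2-Lipschitz in $\theta$ with respect to $\|\cdot\|_*$.

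Following [17], a distribution is *valid* if $\|\mathbb Ex\|_*\le1$ and $\Pr(\|x\|_*>z)\le2e^{-z^2/2}$ for all $z\ge1$. This implies $\mathbb E\|x\|_*^2\le4$. Let $\mathcal E_T$ be the minimax error over valid distributions. Let $R_T$ be the minimax regret when $\|x_t\|_*\le1$ and the adversary may use the previous rounds in choosing $x_t$. Players may be randomized. The full-information values are $\mathcal E_T^{\rm full}$ and $R_T^{\rm full}$.

To handle asymmetric domains, fix $w_0\in\mathcal W$, with $w_0=0$ if $0\in\mathcal W$. Set

$$H=w_0^\perp,\qquad d'=\dim H\ge d/2,\qquad \mathcal X=\{x\in H:\|x\|_*\le1\}.$$

On $H$ we have $h\ge0$ and $\max\{h(x),h(-x)\}=\|x\|_*$. Hence every symmetric random vector $x\in H$ satisfies

$$\tfrac12\mathbb E\|x\|_*\le\mathbb Eh(x)\le\mathbb E\|x\|_* .\tag{1}$$

Let $x_0$ maximize $\langle\cdot,w_0\rangle$ over the unit ball of $\|\cdot\|_*$. Every $x\in\mathbb R^d$ can be written as

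$$x=x'+\kappa x_0,\qquad x'\in H,\quad|\kappa|\le\|x\|_*,\quad\|x'\|_*\le2\|x\|_* .\tag{2}$$

We use the following classical facts.

- **Gaussian concentration.** For a linear map $S$ into $\mathbb R^d$, put $\ell(S)=\mathbb E\|Sg\|_*$ and $\sigma(S)=\max_{w\in\mathcal W}|S^\top w|$. Then $\sqrt{2/\pi}\,\sigma\le\ell\le\sigma\sqrt{\operatorname{rank}S}$ and $\mathbb E\|Sg\|_*^2\le3\ell^2$. There is a universal $c_0>0$ such that $x$ is valid whenever $\|x\|_*\le c_0(1+|\xi|+\|S\xi'\|_*)$, with $\xi$ scalar and $\ell(S)\le1$.
- **John's theorem.** There is an isomorphism $S:\mathbb R^{d'}\to H$ with $\|Sy\|_*\le|y|\le\sqrt{d'}\|Sy\|_*$ for all $y$, and a symmetric random unit vector $v$ with $\|Sv\|_*=1$ and $\mathbb Evv^\top=I/d'$.
- **The Kiefer–Wolfowitz theorem.** Every compact set spanning $\mathbb R^d$ supports a distribution whose second moment matrix $\Sigma$ satisfies $y^\top\Sigma^{-1}y\le d$ on the set.
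- **Markov's inequality.** A polynomial $P$ of degree at most $N$ satisfies $|P'(0)|\le4N^2\max_{[0,1/2]}|P|$.

## 3 Expected Error

The full-information error is governed by the type 2 constant

$$\tau=\sup\Big\{\mathbb E\Big\|\sum_ig_ix_i\Big\|_*:\ \sum_i\|x_i\|_*^2\le1\Big\},$$

where the supremum is over finite families. This connection is well known (see e.g. [18]). The next theorem records it in the form we need, together with two simple bandit upper bounds.

**Theorem 1.** *For every domain:*

*(a) $\mathcal E_T^{\rm full}\le C\tau/\sqrt T$, and $\mathcal E_T^{\rm full}\ge c\tau/\sqrt T$ if $T\ge2d^3$.*

*(b) $\mathcal E_T\le4d/\sqrt T$.*

*(c) If the domain is centered, then $\mathcal E_T\le C\tau\sqrt{d/T}$.*

*Proof of the upper bounds.* In each case the player forms i.i.d. unbiased estimates $z_t$ of $\bar x$ and minimizes against their average $\bar z$. Its error is at most $2\mathbb E\|\bar z-\bar x\|_*$. By symmetrization,

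$$\mathbb E\|\bar z-\bar x\|_*\le\frac{\sqrt{2\pi}}T\,\mathbb E\Big\|\sum_tg_tz_t\Big\|_*\le\tau\sqrt{2\pi\,\mathbb E\|z_1\|_*^2/T}.$$

For (a), take $z_t=x_t$.

For (c), draw $v$ from the Kiefer–Wolfowitz distribution of the unit ball of $\|\cdot\|_*$, and take $z=\langle x,\Sigma^{-1}v\rangle v$. Then $\mathbb E\|z\|_*^2\le\mathbb E\,x^\top\Sigma^{-1}x\le4d$.

For (b), draw $w$ from the Kiefer–Wolfowitz distribution of $\mathcal W$, and take $z=\langle x,w\rangle\Sigma^{-1}w$. Then $\mathbb E\,z^\top\Sigma z\le4d$, and $\|y\|_*^2\le d\,y^\top\Sigma y$ for all $y$. Thus $\mathbb E\|\bar z-\bar x\|_*^2\le4d^2/T$. ∎

By (a) and (c), the $\sqrt d$ conjecture is true for error on every centered domain, once $T\ge 2d^3$. Our first main result bounds the error from below. Its proof, like all remaining proofs, appears in Sec. 6.

**Theorem 2.** *For every domain:*

*(a) $\mathcal E_T\ge c\min\{1,\ d^{1/4}/\sqrt T\}$ for all $T$.*

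*(b) $\mathcal E_T\ge c\,\tau^2/\sqrt{T\log d}$ for all $T\ge2d^3$.*

For example, (b) gives error $\tilde\Omega(d/\sqrt T)$ on the solid cube $[-1,1]^d$. So the worst possible error does not require the domain to be bounded away from the origin. The proof also gives error $\tilde\Theta(d^{1-1/p}/\sqrt T)$ on $B_p^d$ for all $p\ge2$. This exponent is continuous at $p=2$, where the regret exponent jumps [7].

One might expect that $d^{1/4}$ in (a) could be replaced by $\sqrt d$. It cannot.

**Theorem 3.** *Let $\mathcal N_n$ be the nuclear-norm unit ball of $n\times n$ matrices, so that $d=n^2$. For all $T$,*

$$\mathcal E_T(\mathcal N_n)\le C\sqrt{\frac{n\log(2n)}T}=\tilde O\Big(\frac{d^{1/4}}{\sqrt T}\Big).$$

The strategy runs Oja's method. It estimates only the product of the loss matrix with the current iterate, and one scalar observation does this with variance $O(n)$. The analysis follows the matrix-product approach of [2, 13]; see also [11]. Power iterations were used for bandits in [12], where additive noise leads to $\tilde\Theta(n^2/\epsilon^2)$ rounds.

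## 4 From Error to Regret

A player can turn small regret into small error by returning a uniformly random one of its actions. Theorem 2 therefore gives a regret lower bound for every domain. This does not yet bound the price, since the full-information regret against an adversary is not controlled by $\tau$. We need a quantity that controls both games. Define

$$\Lambda=\min\big\{\mathbb Eh(Sg):\ S:\mathbb R^{d'}\to H\text{ linear},\ \ \mathcal X\subseteq S(B_2^{d'})\big\}.$$

In words, we enclose the allowed losses in an ellipsoid, and measure the width of the domain with the corresponding Gaussian. A related width, defined through experimental designs, governs non-adaptive pure exploration under additive noise [15].

**Theorem 4.** *For every domain, $\sqrt d/4\le\Lambda\le d$, and for all $T\ge d^8$,*

$$R_T^{\rm full}\le C\sqrt{\Lambda T}\qquad\text{and}\qquad R_T\ge\frac{c\,\Lambda\sqrt T}{\log^3T}.$$

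*Consequently,*

$$\frac{R_T}{\sqrt T}\ \ge\ \frac c{\log^3T}\,\max\Big\{\sqrt d,\ \Big(\frac{R_T^{\rm full}}{\sqrt T}\Big)^2\Big\}.$$

The adversary in this proof is adaptive, as is the one in [5]. For oblivious adversaries we obtain only the regret bounds inherited from Theorem 2, and we do not determine the least price in that setting.

## 5 The Range of the Price

The preceding lower bounds are tight.

**Theorem 5.** *Let $d\ge2$, and take infima over all domains in $\mathbb R^d$. For $T\ge2d^3$,*

$$\frac{c\,d^{1/8}}{\log^{1/4}d}\le\inf_{\mathcal W}\frac{\mathcal E_T}{\mathcal E_T^{\rm full}}\le C\,d^{1/8}\log^{1/4}d .$$

*For $T\ge d^8$,*

$$\frac{c\,d^{1/4}}{\log^3T}\le\inf_{\mathcal W}\frac{R_T}{R_T^{\rm full}}\le C\,d^{1/4}\sqrt{\log d}.$$

*Both upper bounds are attained by symmetric convex bodies.*

More generally, call $(\alpha,\beta)$ *realizable for error* if some sequence of domains with $d\to\infty$ has $\mathcal E_T^{\rm full}=\tilde\Theta(d^\alpha/\sqrt T)$ and $\mathcal E_T=\tilde\Theta(d^\beta/\sqrt T)$ for all $T\ge d^8$. Define *realizable for regret* in the same way, using $d^\alpha\sqrt T$ and $d^\beta\sqrt T$.

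**Theorem 6.** *A pair $(\alpha,\beta)$ is realizable*

- *for error if and only if $\alpha\ge0$ and $\max\{\frac14,2\alpha\}\le\beta\le1$;*
- *for error by centered domains if and only if, in addition, $\beta\le\alpha+\frac12$;*
- *for regret if and only if $\alpha\ge0$ and $\max\{\frac12,2\alpha\}\le\beta\le1$.*

*Convex domains suffice in all three cases.*

## 6 Proofs

### 6.1 Three Lemmas

The first lemma is a form of the van Trees argument. Throughout, the player's information includes its random seed.

**Lemma 1.** *Let $g$ be a hidden standard Gaussian vector. Suppose that, given $g$ and the player's information, the observation in round $t$ either is zero for every $g$, or has a density $f_t$ that is a finite Gaussian mixture. Suppose the weights and variances of the mixture do not depend on $g$, and its means are Lipschitz in $g$. Let $\hat g$ be the posterior mean after at most $T$ rounds. Then for every matrix $B$,*

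$$\mathbb E|B\hat g|^2\le\sum_{t=1}^T\mathbb E\int\frac{|B\nabla_gf_t|^2}{f_t},$$

*where rounds of the first kind contribute zero.*

*Proof.* Fix the seed, and let $p(Y\mid g)$ be the likelihood of the observations. For fixed $Y$ it is positive, bounded and Lipschitz in $g$. Gaussian integration by parts gives $\hat g=\mathbb E[\nabla_g\log p(Y\mid g)\mid Y]$. Given $g$, the score $\nabla_g\log p$ is the sum of the martingale differences $\nabla_g\log f_t$. The claim follows from Jensen's inequality and their orthogonality. ∎

We call $\int|\nabla_gf_t|^2/f_t$ the *information* of round $t$.

**Lemma 2.** *Let $S$ map into $H$, and let $\ell=\ell(S)>0$ and $\rho>0$. Suppose that for each $g$ we are given a valid distribution with mean $\theta(g)$, and that*

$$\mathbb E\|\theta(g)-\rho Sg\|_*\le\rho\ell/8 .\tag{3}$$

*Then any player with $\mathbb E\|S\hat g\|_*\le\ell/8$ has error at least $\rho\ell/8$ on average over $g$.*

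*Moreover, (3) holds for $\theta(g)=\rho S\Pi g$, where $\Pi$ is the Euclidean projection onto $\{y:\|Sy\|_*\le48\ell\}$.*

*Proof.* By (1),

$$\mathbb E\,\mathrm{err}(Sg,\hat w)=\mathbb Eh(Sg)+\mathbb E\langle S\hat g,\hat w\rangle\ge\ell/2-\ell/8 .$$

Multiply by $\rho$. Replacing $\rho Sg$ by $\theta(g)$ loses at most $\rho\ell/4$.

For the last claim, $\|S(g-\Pi g)\|_*\le2\|Sg\|_*\mathbf 1\{\|Sg\|_*>48\ell\}\le\|Sg\|_*^2/(24\ell)$, which has mean at most $\ell/8$. ∎

Since $\|S\hat g\|_*\le\sigma(S)|\hat g|$, Lemma 1 shows that the hypothesis on the player holds whenever every round has information at most $J$ and

$$\sigma(S)\sqrt{TJ}\le\ell/8 .\tag{4}$$

The third lemma limits what can be decoded from an exact observation. The bound does not depend on the number of mixture components.

**Lemma 3.** *Let $f=\sum_i\nu_if_i$, where the $\nu_i>0$ sum to one and $f_i$ is the density of $N(s_ia_i,\omega_i^2)$. Assume $|s_i|\le1$, $|a_i|\le\omega_i$ and $0<\omega_-\le\omega_i\le\omega_+$. Then*

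$$\sum_i\frac1{\nu_i}\int\frac{(\partial f/\partial s_i)^2}f\le C\log\frac{2\omega_+}{\omega_-}.$$

*Proof.* Let $z_i=(y-s_ia_i)/\omega_i$. Then $|\partial f/\partial s_i|\le\nu_if_i|z_i|$, so the left side is at most

$$\int\frac{\sum_i\nu_if_i^2z_i^2}{\sum_i\nu_if_i}\,dy\le\int\max_if_iz_i^2\,dy .$$

Since $|z_i|\ge|y|/\omega_i-1$,

$$f_iz_i^2\le\frac C{\omega_i}e^{-|y|/\omega_i}\le C\min\Big\{\frac1{\omega_-},\ \frac1{|y|},\ \frac{\omega_+}{y^2}\Big\}.$$

Integrating the right side gives the claim. ∎

### 6.2 Proof of Theorem 2(a)

Take $S$ and $v$ from John's theorem, and let $\ell=\ell(S)$. Note that $\sigma(S)\le1$. For any $y$ with $\|Sy\|_*\le c_0$, the loss vector

$$x=S\Big(y+\frac{c_0}\ell\,\xi'\Big)$$

has a valid distribution. A query $w$ with $b=S^\top w$ returns a sample from $N(\langle y,b\rangle,\ c_0^2|b|^2/\ell^2)$. We use two priors on $y$.

*A Gaussian mean.* Let $y=\rho\Pi g$, with $\rho=c_0\min\{1/(48\ell),\ 1/(8\sqrt T)\}$. Since $\Pi$ is 1-Lipschitz, each round has information at most $\rho^2\ell^2/c_0^2$. Thus (4) holds, and Lemma 2 gives

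$$\mathcal E_T\ge\rho\ell/8\ge c\min\{1,\ \ell/\sqrt T\}.$$

*A contact point.* Let $y=\mu v$, with $\mu=\frac{c_0}4\min\{1,\ \sqrt{d'}/(\ell\sqrt T)\}$. Let $P_v$ be the law of the interaction, and $P_0$ its law when $y=0$. Write $b_t=S^\top w_t$. By the chain rule, omitting rounds with $b_t=0$,

$$\mathbb E_v\,\mathrm{KL}(P_0\|P_v)=\frac{\mu^2\ell^2}{2c_0^2}\sum_t\mathbb E_{P_0}\mathbb E_v\frac{\langle v,b_t\rangle^2}{|b_t|^2}\le\frac{T\mu^2\ell^2}{2c_0^2d'}\le\frac1{32}.$$

By Pinsker's inequality, the total variation distance is at most $1/8$ on average over $v$.

Under $P_0$ the output is independent of $v$, so (1) gives $\mathbb E_v\mathbb E_{P_0}\mathrm{err}(\mu Sv,\hat w)\ge\mu/2$. This error lies in $[0,2\mu]$. Passing from $P_0$ to $P_v$ therefore gives

$$\mathcal E_T\ge\mu/4\ge c\min\{1,\ \sqrt{d'}/(\ell\sqrt T)\}.$$

The result follows because $\max\{\ell,\sqrt{d'}/\ell\}\ge(d/2)^{1/4}$. ∎

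### 6.3 Proof of Theorem 2(b) and the Lower Bound in Theorem 1

We first prove a more precise statement.

**Lemma 4.** *Let $x_1,\dots,x_m\in\mathcal X$, not all zero. Let $Sg=m^{-1/2}\sum_ig_ix_i$, $\ell=\ell(S)$ and $\sigma=\sigma(S)$. Then $\sigma\le1$, and for $T\ge md$,*

$$\mathcal E_T\ge\frac{c\,\ell^2}{\sigma\sqrt{T\log(2m)}}.$$

*Proof.* We have $|S^\top w|^2=\frac1m\sum_i\langle x_i,w\rangle^2\le1$, so $\sigma\le1$ and $\ell\le\sqrt m$.

Let $s_i$ be $\mu g_i$ clipped to $[-1,1]$. In each round, draw a uniform index $I$ and fresh Gaussians, and let

$$x=c_0\big((\xi+s_I)\,x_I+m^{-1/2}S\xi'\big).\tag{5}$$

This distribution is valid. Its mean is $\rho S(s/\mu)$, where $\rho=c_0\mu/\sqrt m$.

Condition (3) holds whenever

$$\mu^{-2}\ge16\log(2m).\tag{6}$$

Indeed, in that case $\mathbb E|g-s/\mu|^2\le me^{-1/(2\mu^2)}\le2^{-8}$, and so $\mathbb E\|S(g-s/\mu)\|_*\le\sigma/16\le\ell/8$.

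For a query $w$, let $a_i=\langle x_i,w\rangle$. If $a=0$, the observation is zero. Otherwise, after division by $c_0$, it is a mixture as in Lemma 3, with

$$\nu_i=1/m,\qquad\omega_i^2=a_i^2+|a|^2/m^2,\qquad\omega_+/\omega_-\le2m .$$

Each round therefore has information at most $J=C_1\mu^2\log(2m)/m$, for a universal $C_1\ge1$.

Choose $\mu$ so that (4) is an equality:

$$\mu^2=\frac{m\ell^2}{64C_1\sigma^2T\log(2m)}.$$

Since $\ell^2\le d\sigma^2$ and $T\ge md$, this satisfies (6). Lemma 2 gives error at least $\rho\ell/8$, which is the claimed bound. ∎

*Choice of the vectors.* Let $\tau_H$ be defined like $\tau$, using vectors in $H$. By (2), $\tau\le2\tau_H+1$. Since $\tau_H\ge\sqrt{2/\pi}$, we get $\tau\le4\tau_H$.

The constant $\tau_H$ is the largest expected norm of a centered Gaussian whose covariance lies in the compact convex set

$$\mathcal M=\operatorname{conv}\{xx^\top:x\in\mathcal X\}.$$

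By Carathéodory's theorem, a maximizing covariance is a convex combination of at most $d^2$ matrices $xx^\top$, with weights $\lambda_j$. List the $j$-th vector $\lceil d^2\lambda_j\rceil$ times. The list has length $m\le2d^2$, and $SS^\top$ dominates half of the maximizing covariance. Hence

$$\ell\ge\tau_H/\sqrt2\ge\tau/6 .$$

Lemma 4 now proves Theorem 2(b).

*Full information.* Use the same vectors in (5), with $\mu=\frac1{96}\sqrt{m/T}$. For $T\ge2d^3$ this satisfies (6). Reveal $I$, $\xi+s_I$ and $\xi'$ in every round; together they determine $x$.

Condition on the indices and on the vectors $\xi'$, which are independent of $g$. Each round has information at most $\mu^2$, so $\mathbb E|\hat g|^2\le T\mu^2$. Moreover, the coordinates of $\hat g$ are independent and symmetric. Inserting random signs and comparing them with Gaussians,

$$\mathbb E\|S\hat g\|_*\le\sqrt{\pi/2}\;\tau\,\mathbb E|\hat g|/\sqrt m\le2\tau\mu\sqrt{T/m}\le\ell/8 .$$

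Lemma 2 gives $\mathcal E_T^{\rm full}\ge\rho\ell/8\ge c\tau/\sqrt T$. ∎

For $B_p^d$ with $p\ge2$, the standard basis has $\ell\ge c\,d^{1/2-1/p}$ and $\sigma=d^{-1/p}$, while comparison with the Euclidean norm gives $\tau\le d^{1/2-1/p}$. Lemma 4 and Theorem 1(c) yield the rate stated in Sec. 3, for $T\ge d^2$.

### 6.4 Proof of Theorem 3

Here $\|\cdot\|_*$ is the operator norm. We may assume $T\ge3$. Let $L=\lfloor T/3\rfloor$ and $N=2n$. For the loss matrix $X_t$, define

$$A_t=-\begin{pmatrix}0&X_t\\X_t^\top&0\end{pmatrix},\qquad\bar A=\mathbb EA_t .$$

Let $\lambda=\|\mathbb EX_t\|_*\le1$ be the top eigenvalue of $\bar A$, with unit eigenvector $e$. For a unit vector $u=(u',u'')\in\mathbb R^N$, the matrix $W(u)=2u'u''^\top$ lies in $\mathcal N_n$ and has error $\lambda-u^\top\bar Au$.

*The strategy.* There are three stages of $L$ rounds.

1. Let $\eta=\sqrt{\log N/(16NL)}$, and draw a standard Gaussian $v_0\in\mathbb R^N$. In round $t$, draw a uniform $z_t\in\{-1,1\}^N$ and observe $\langle z_t,A_tv_{t-1}\rangle$, which is a linear functional of $X_t$. Set
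$$v_t=(I+\eta\hat A_t)v_{t-1},\qquad\hat A_t=z_tz_t^\top A_t .$$
Let $u_t=v_{t-1}/|v_{t-1}|$, or a fixed unit vector if $v_{t-1}=0$. Put $W_1=\frac1L\sum_tW(u_t)$.
2. Compute $W_2$ by the strategy of Theorem 1(c).
3. Observe $\langle X_t,W_1-W_2\rangle$ in every round, and return the candidate with the smaller empirical loss.

We have $\mathbb E\hat A_t=\bar A$. For unit vectors $y,y'$, the bounds $\mathbb E\|X_t\|_*^2\le4$ and $\mathbb E\langle z_t,y\rangle^4\le3$ give

$$\mathbb E|\hat A_ty|^2\le4N,\qquad\mathbb E|\hat A_t^\top y|^2\le4N,\qquad\mathbb E(y'^\top\hat A_ty)^2\le12 .\tag{7}$$

*The product grows.* Let $\gamma=1+\eta\lambda$, $y_0=e$ and $y_s=(I+\eta\hat A_{L+1-s}^\top)y_{s-1}$. Then $\langle e,v_L\rangle=\langle y_L,v_0\rangle$, and $y_L$ is independent of $v_0$. By (7),

$$\mathbb E|y_s|^2\le(1+2\eta\lambda+4\eta^2N)^s\le\gamma^{2s}N^{1/4}\qquad(s\le L).$$

The sequence $\gamma^{-s}\langle e,y_s\rangle$ is a martingale started at 1. By (7), its final variance is at most $12\eta^2LN^{1/4}$. By Chebyshev's inequality, the event $\mathcal G=\{|y_L|\ge\gamma^L/2\}$ satisfies

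$$\Pr(\mathcal G^c)\le3N^{-3/4}\log N .\tag{8}$$

*Growth implies small error.* On $\mathcal G$, let $\zeta=\langle y_L,v_0\rangle/|y_L|$, which is standard Gaussian given $y_L$. Then $|v_L|\ge\gamma^L|\zeta|/2$. On the other hand, $\log(1+a)\le a$ gives

$$\log\frac{|v_L|^2}{|v_0|^2}\le\sum_t\big(2\eta\,u_t^\top\hat A_tu_t+\eta^2|\hat A_tu_t|^2\big).$$

Using $\log\gamma\ge\eta\lambda-\eta^2/2$, we obtain on $\mathcal G$

$$2\eta\sum_t(\lambda-u_t^\top\bar Au_t)\le\log\frac{4|v_0|^2}{\zeta^2}+\eta^2\sum_t\big(1+|\hat A_tu_t|^2\big)+2\eta\Big|\sum_tu_t^\top(\hat A_t-\bar A)u_t\Big| .$$

The three terms on the right are nonnegative. Their expectations on $\mathcal G$ are at most $C\log N$, $5\eta^2NL$ and $2\eta\sqrt{12L}$ respectively. Dividing by $2\eta L$,

$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathrm{err}(W_1)]\le C\sqrt{N\log N/L}.\tag{9}$$

*Combining the stages.* The bound for matrix Gaussian series [19, Thm. 4.1.1] implies $\mathbb E\|\sum_ig_iX_i\|_*\le(2\log N\sum_i\|X_i\|_*^2)^{1/2}$ for fixed $n\times n$ matrices $X_i$. Thus $\tau\le\sqrt{2\log N}$, and $\mathbb E\,\mathrm{err}(W_2)\le CN\sqrt{\log N/L}$.

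Stage 3 loses, relative to the better candidate, at most the deviation of its empirical mean. This is at most $4/\sqrt L$ in expectation. Since $W_2$ is independent of $\mathcal G$, the final error is at most

$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathrm{err}(W_1)]+\Pr(\mathcal G^c)\,\mathbb E\,\mathrm{err}(W_2)+4/\sqrt L .$$

By (8) and (9), this is at most $C\sqrt{N\log N/L}$. ∎

### 6.5 Proof of Theorem 4

By (1), the objective defining $\Lambda$ is coercive, so a minimizer $S$ exists. Identify $H$ with $\mathbb R^{d'}$ through $S$, and identify each action $w$ with $S^\top w$. Then $|x|\le\|x\|_*$ on $H$, so

$$\Lambda\ge\tfrac12\mathbb E|g|\ge\sqrt d/4 .$$

John's map multiplied by $\sqrt{d'}$ is feasible, so $\Lambda\le d$. Also, $\sigma(S)\le\sqrt{2\pi}\,\Lambda\le3d$. Thus, in the new coordinates,

$$|x|\le\|x\|_*\le3d\,|x|,\qquad|w|\le3d .\tag{10}$$

**Full information.** We follow the perturbed leader with Gaussian noise, as in [1]. In this step only, we use the original coordinates. Let

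$$G=Sg+\xi x_0,\qquad\Phi(\theta)=\mathbb Eh(\theta+\eta G),\qquad\theta_t=\sum_{s\le t}x_s .$$

The player minimizes $\langle\theta_{t-1}+\eta G,w\rangle$ with a fresh $G$. Its mean action is $\bar w_t=-\nabla\Phi(\theta_{t-1})$. By convexity,

$$\sum_t\langle x_t,\bar w_{t+1}\rangle\le\Phi(0)-\Phi(\theta_T)\le\eta(\Lambda+1)-h(\theta_T).$$

By (2), adding $x_t$ to $\theta_{t-1}$ amounts to shifting $(g,\xi)$ by a vector of length at most $\sqrt5/\eta$. Pinsker's inequality then gives $\langle x_t,\bar w_t-\bar w_{t+1}\rangle\le\sqrt5/\eta$.

Both inequalities hold for every loss sequence. The regret is therefore at most $\eta(\Lambda+1)+\sqrt5\,T/\eta$, which is at most $C\sqrt{\Lambda T}$ for $\eta=\sqrt{T/\Lambda}$.

The bandit lower bound takes five steps.

**Step 1: the noise covariance.** Let $K=\mathbb E[\nabla h(g)g^\top]$. This is the Hessian at $0$ of the convex function $\theta\mapsto\mathbb Eh(\theta+g)$, so it is symmetric and positive semidefinite. By homogeneity of $h$, $\operatorname{tr}K=\Lambda$.

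We claim that $K/\Lambda$ lies in $\mathcal M=\operatorname{conv}\{xx^\top:x\in\mathcal X\}$. Otherwise there is a symmetric $A$ with

$$\operatorname{tr}(AK)>a\Lambda,\qquad a=\max_{x\in\mathcal X}x^\top Ax .$$

For small $\epsilon>0$, let $S_\epsilon=\sqrt{1+\epsilon a}\,(I+\epsilon A)^{-1/2}$. This map is feasible, since every $x\in\mathcal X$ satisfies

$$|S_\epsilon^{-1}x|^2=\frac{|x|^2+\epsilon\,x^\top Ax}{1+\epsilon a}\le1 .$$

The derivative of $\mathbb Eh(S_\epsilon g)$ at $\epsilon=0$ is $\frac12(a\Lambda-\operatorname{tr}(AK))<0$. This contradicts minimality and proves the claim.

By (10), the standard basis vectors divided by $3d$ lie in $\mathcal X$. We can therefore write

$$M:=\frac12\Big(\frac K\Lambda+\frac I{9d^2d'}\Big)=\sum_i\nu_ix_ix_i^\top$$

as a finite convex combination with $x_i\in\mathcal X$. This matrix satisfies

$$K\preceq2\Lambda M,\qquad I/(18d^3)\preceq M\preceq I .\tag{11}$$

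**Step 2: the adversary.** Fix an integer $N=O(\log d)$ with $3d^22^{-N}\le\Lambda/(16N^2)$. Let $\tilde g$ be the projection of $g$ onto the Euclidean ball of radius $C_2d$. By Gaussian concentration, a large enough universal $C_2$ ensures

$$\Pr(\tilde g\ne g)\le\frac1{18d^3},\qquad6d\,\mathbb E|g-\tilde g|\le\frac\Lambda{32N^2}.\tag{12}$$

Let $\mu=c_1/\sqrt{T\log d}$, for a small universal $c_1$.

The adversary draws $g$ once. Before round $t$, it computes the posterior mean $m_t$ of $\tilde g$ given the past actions and observations. Bayes' rule determines $m_t$ recursively without reference to the player's strategy, and conditioning on the player's seed does not change it. The adversary sets

$$s_{t,i}=\mu\langle M^{-1}x_i,\ \tilde g-m_t\rangle .$$

By (11), $|s_{t,i}|\le36C_2\mu d^4$, which is at most 1 for $T\ge d^8$ and small $c_1$.

It then draws an index $I\sim\nu$ and fresh Gaussians, and plays the loss vector

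$$X_t=c_0\Big((\xi+s_{t,I})\,x_I+\frac{\xi'}{2\Lambda}\Big).$$

Given $g$ and the past, $X_t$ is valid and has mean $c_0\mu(\tilde g-m_t)$. In particular, every player has $\mathbb E\langle X_t,w_t\rangle=0$.

From now on, fix an arbitrary randomized player. Let $\hat g_t$ be its posterior mean of $g$ before round $t$.

**Step 3: the player learns little.** A query $w=0$ returns zero. For $w\ne0$, the observation divided by $c_0$ is a mixture as in Lemma 3, with

$$a_i=\langle x_i,w\rangle,\qquad\omega_i^2=a_i^2+|w|^2/(4\Lambda^2).$$

Since $|a_i|\le|w|$, we can take $\omega_+/\omega_-\le3d$.

The matrix with columns $\sqrt{\nu_i}\,M^{-1/2}x_i$ has operator norm 1. Hence

$$|M^{1/2}\nabla_{\tilde g}f_t|^2=\mu^2\Big|\sum_i\frac{\partial f_t}{\partial s_{t,i}}M^{-1/2}x_i\Big|^2\le\mu^2\sum_i\frac1{\nu_i}\Big(\frac{\partial f_t}{\partial s_{t,i}}\Big)^2 .$$

Inside the ball of radius $C_2d$, the gradients in $g$ and $\tilde g$ agree. Outside it, they differ by a contraction, which by (11) multiplies this bound by at most $18d^3$. By (12), this costs at most a factor of 2 in expectation.

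Lemmas 1 and 3 now give, for small $c_1$,

$$\mathbb E|M^{1/2}\hat g_t|^2\le CT\mu^2\log d\le\tfrac14 .$$

By (11), it follows that

$$\mathbb E\langle\hat g_t,K\hat g_t\rangle\le\Lambda/2\qquad\text{for all }t\le T.\tag{13}$$

**Step 4: a good comparator.** For $\lambda\in[0,\frac12]$, define

$$\phi_\lambda(g)=\mathbb E_{\xi'}\nabla h\big(\lambda g+\sqrt{1-\lambda^2}\,\xi'\big),\qquad F(\lambda)=\frac1T\sum_t\mathbb E\langle g-\hat g_t,\phi_\lambda(g)\rangle .$$

The point $-\phi_\lambda(g)$ lies in the convex hull of the actions.

First, $F(\lambda)\ge0$. To see this, let $g'$ be an independent draw from the posterior before round $t$. The $t$-th summand equals

$$\tfrac12\mathbb E\langle g-g',\ \phi_\lambda(g)-\phi_\lambda(g')\rangle ,$$

which is nonnegative because $\nabla h$ is monotone and $\lambda\ge0$.

Next, let $\nabla h=\sum_{k\ge0}\psi_k$ be the orthogonal decomposition by Hermite degree. Then $\psi_1(g)=Kg$, and Mehler's formula gives $\phi_\lambda=\sum_k\lambda^k\psi_k$. Thus $F(\lambda)=\sum_kb_k\lambda^k$. By Cauchy–Schwarz and (10), $|b_k|\le3d^2$. By (13),

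$$b_1=\Lambda-\frac1T\sum_t\mathbb E\langle\hat g_t,K\hat g_t\rangle\ge\Lambda/2 .$$

Truncating the series at degree $N$ changes it by at most $3d^22^{-N}$ on $[0,\frac12]$. Apply Markov's inequality to the truncated series. Since $F\ge0$, there is $\lambda\in[0,\frac12]$ with

$$F(\lambda)=|F(\lambda)|\ge\frac\Lambda{8N^2}-3d^22^{-N}\ge\frac\Lambda{16N^2}.$$

**Step 5: conclusion.** Each value of $g$ defines an adversary. Against it, $-\phi_\lambda(g)$ is a fixed comparator, independent of the randomness of the game. By linearity, some point of $\mathcal W$ has no larger expected loss. The regret, averaged over $g$, is therefore at least

$$\sum_t\mathbb E\langle X_t,w_t+\phi_\lambda(g)\rangle=c_0\mu\sum_t\mathbb E\langle\tilde g-m_t,\phi_\lambda(g)\rangle\ge c_0\mu T\big(F(\lambda)-6d\,\mathbb E|g-\tilde g|\big).$$

By (12), this is at least $c\Lambda\sqrt T/\log^{5/2}d$, and so some value of $g$ forces this much regret.

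Finally, Lemma 5 in Appendix A, with $L=C\sqrt{\log T}$ and $C$ large, converts this adversary to one with bounded losses. Since $\log^{5/2}d\,\sqrt{\log T}\le\log^3T$, the theorem follows. ∎

### 6.6 Proof of Theorems 5 and 6

**Necessity.** The geometric mean of the two bounds in Theorem 2 is $c\,\tau\,d^{1/8}/(\sqrt T\log^{1/4}d)$. Together with Theorem 1(a), this proves the lower bound for error in Theorem 5. Theorem 4 gives $R_T/R_T^{\rm full}\ge c\sqrt\Lambda/\log^3T$, which proves the one for regret.

For Theorem 6, take $T=d^8$. The constraints for error follow from Theorems 1 and 2 and from $\tau\ge\sqrt{2/\pi}$. For regret, Theorem 4 gives $\beta\ge\max\{\frac12,2\alpha\}$. Multiplying a fixed $x\in H$ with $\|x\|_*=1$ by random signs gives $R_T^{\rm full}\ge c\sqrt T$, so $\alpha\ge0$.

The bound $\beta\le1$ follows from [6], which shows the following for losses in $[-1,1]$ and adaptive adversaries. The regret is $O(\sqrt{mT\log Q})$ on any $Q$ points in $\mathbb R^m$, and $O(m\sqrt{T\log T})$ on any compact subset of $\mathbb R^m$.

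**Products.** Consider a product of at most three domains, each containing the origin. Its norm $\|\cdot\|_*$ lies between the maximum and the sum of the factors' norms. Hence its type constant is within a constant factor of the largest type constant of a factor.

Any lower bound for a factor applies to the product, by setting the other losses to zero. For error, the player can treat the factors one after another, playing zero in the others, so upper bounds add up to constants. Full-information regrets also add.

For bandit regret, run an algorithm of [6] on each factor, with an extra coordinate fixed to 1. Treat the current loss of the other factors as the loss on this coordinate. Given the past, that loss is independent of this factor's current draw, and it cancels in the regret. The resulting losses lie in $[-1,1]$. Thus the bounds of [6] for the factors add.

**Two further factors.** The domain $(B_2^r)^k$ satisfies $|x|\le\|x\|_*\le\sqrt k\,|x|$, so $\tau\le\sqrt k$. The standard basis in Lemma 4 has $\ell\ge\sqrt{k/2}$ and $\sigma=r^{-1/2}$. By that lemma and Theorem 1(c),

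$$\tau=\Theta(\sqrt k),\qquad\mathcal E_T=\tilde\Theta\big(k\sqrt{r/T}\big)\quad\text{for }T\ge(kr)^2 .$$

The upper bound has no logarithmic factor. The case $r=1$ is the cube.

The cone $\mathcal C_q=\{(a,w)\in\mathbb R\times\mathbb R^q:|w|\le a\le1\}$ is a variant of the shifted ball of [17]. Its norm is $\|(x',x'')\|_*=|x'|+|x''|$, so $\tau\le\sqrt2$. Take $Sg=(0,g)$, so that $\ell=\mathbb E|g|$ and $\sigma=1$. Use the loss vector

$$x=(c_0\xi,\ \rho\Pi g),\qquad\rho=c_0\ell/(8\sqrt T).$$

This is valid for $T\ge36q^2$. Since $|w|\le a$, each round has information at most $\rho^2/c_0^2$, so (4) holds. Lemma 2 and Theorem 1(b) give $\mathcal E_T=\Theta(q/\sqrt T)$. Converting error to regret and applying Lemma 5 gives $R_T=\tilde\Omega(q\sqrt T)$ for large $q$.

**Upper bounds in Theorem 5.** For error, let $k=\lceil\sqrt{n\log(2n)}\rceil$, with $n$ the largest integer such that $n^2+k\le d$. Let $r=d-n^2-k=O(n)$, and take

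$$\mathcal W=\mathcal N_n\times[-1,1]^k\times B_2^r ,$$

omitting the last factor if $r=0$. Then $\mathcal E_T\le Ck/\sqrt T$ and $\mathcal E_T^{\rm full}\ge c\sqrt{k/T}$. The ratio is at most $C\sqrt k\le Cd^{1/8}\log^{1/4}d$.

For regret, take $B_1^{d-k}\times[-1,1]^k$ with $k=\lfloor\sqrt d\rfloor$. Playing on the vertices of each factor gives $R_T\le C\sqrt{dT\log d}$. The full-information regret of the cube is $\Theta(\sqrt{kT})$, so the ratio is at most $Cd^{1/4}\sqrt{\log d}$.

**Realizability in Theorem 6.** Let $k=\lceil n^{4\alpha}\rceil$, $r=\lceil n^{4\beta-8\alpha}\rceil$ and $q=\lceil n^{2\beta}\rceil$. Use the following convex domains:

- for error with $\beta\le\alpha+\frac12$, the centered domain $\mathcal N_n\times(B_2^r)^k$;
- for error with $\beta>\alpha+\frac12$, the domain $\mathcal N_n\times[-1,1]^k\times\mathcal C_q$;
- for regret, the domain $B_1^{n^2}\times[-1,1]^k\times\mathcal C_q$.

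Each has dimension $d=\Theta(n^2)$. The full-information coefficient is $\tilde\Theta(\sqrt k)=\tilde\Theta(d^\alpha)$. For error this follows from Theorem 1(a). For regret it follows by running Hedge on the first factor and gradient descent on the others.

The bandit coefficients are $\tilde\Theta(\sqrt n+k\sqrt r)$, $\tilde\Theta(\sqrt n+k+q)$ and $\tilde\Theta(n+k+q)$ respectively. Under the stated constraints, each equals $\tilde\Theta(d^\beta)$. ∎

## References

1. J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
2. Z. Allen-Zhu, Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. FOCS, 2017.
3. E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inform. Theory, 2013.
4. L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
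5. M. Blanchard, D. Ostrovskii, A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
6. S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
7. S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.
8. V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NIPS, 2007.
9. D. Ezer, A. Peled-Cohen, Y. Mansour. Stochastic linear bandits with parameter noise. arXiv:2601.23164, 2026.
10. T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. Acta Math., 1977.
11. A. Gu, S. Kumar, K. Tian, C. Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.
12. B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
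13. P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. COLT, 2016.
14. A. Kyle. Continuous auctions and insider trading. Econometrica, 1985.
15. A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
16. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
17. O. Shamir. On the complexity of bandit linear optimization. COLT, 2015; arXiv:1408.2368.
18. K. Sridharan, A. Tewari. Convex games in Banach spaces. COLT, 2010.
19. J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

## Appendix A: Passing to Bounded Losses

We use the rescaling idea of [17, Appendix A], in a form that covers adaptive adversaries.

**Lemma 5.** *Suppose that against every player, some adversary forces regret at least $R$, with each $x_t$ valid conditionally on the past. Then for every $L\ge1$,*

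$$R_T\ge\frac{R-6T^{3/2}e^{-L^2/4}}L .$$

*Proof.* Take a player for the bounded game, extended arbitrarily to observations outside $[-1,1]$. Feeding it the observations divided by $L$ defines a player for the unbounded game. Choose an adversary that forces regret $R$ against the latter.

In the bounded game, play $x_t/L$ until the first round with $\|x_t\|_*>L$, and play zero from that round on. The event $\mathcal B$ that such a round occurs has probability at most $2Te^{-L^2/2}$. Before that round, the two games coincide up to scaling. For any fixed comparator, $L$ times the regret in the bounded game therefore differs from the original regret by at most

$$2\,\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_t\|x_t\|_*\Big]\le4T\sqrt{\Pr(\mathcal B)}\le6T^{3/2}e^{-L^2/4}.\qquad∎$$
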